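# A monotone filter method with fast local convergence and no second-order corrections

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Leyffer and Fletcher obtained fast local convergence of a filter SQP method without second-order corrections by means of a second, nonmonotone filter that can be emptied. We obtain the same rates with a single monotone filter that is never emptied. The method moves the SQP point slightly when its objective value appears too close to the optimal value. If $r$ is the KKT residual, it eventually suffices to reduce the step length by $r^{2-\epsilon}$, or to shift the point by $\mathcal O(r^{4-\epsilon})$, for any small $\epsilon>0$. We assume Lipschitz Hessians and second-order sufficiency at a primal-dual accumulation point supplied by the global analysis, and we use the subproblem solution nearest to the current iterate. Strict complementarity is not needed. Ordinary SQP steps require a unique multiplier. Stabilized steps require no constraint qualification, provided that the objective gradient is nonzero or the multiplier is zero. An example shows that the exponents 2 and 4 are thresholds: with changes of these orders and a prescribed constant, objective and infeasibility increase together infinitely often from an open set of starting points.

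**Keywords** Nonlinear optimization · Monotone filter · Maratos effect · Global convergence · Local convergence

## 1 Introduction and background

The subject of this paper is the nonlinear program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I, \tag{1.1}
$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. Its Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and its constraint violation is

$$
h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.
$$

The filter of Fletcher and Leyffer [5] globalizes sequential quadratic programming (SQP) by asking each step to improve $f$ or $h$. Fletcher, Leyffer and Toint proved global convergence [6]. They also showed that the SQP step can increase both quantities arbitrarily near a regular solution [7], so the Maratos effect occurs in filter methods.

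Three remedies are established. Wächter and Biegler [17] compute second-order correction (SOC) steps. Ulbrich [16] puts the Lagrangian in the filter. Shen, Leyffer and Fletcher [14], and later Gould, Loh and Robinson [9], accept steps nonmonotonically. The main result of [14], Theorem 4.1, gives primal superlinear and primal-dual quadratic convergence under linear independence of the active gradients (LICQ), strict complementarity and the second-order sufficient condition (SOSC). It uses a local filter in which $M\ge1$ entries may dominate a new point, and which is emptied when the method returns to an earlier iterate.

The regularity assumptions have been weakened separately. For full steps, Bonnans [1] needs only the SOSC and a unique multiplier. For Wright's stabilized SQP method [18], Fernández and Solodov [4] need only the SOSC. Globalizations that converge superlinearly without a constraint qualification include the primal-dual filter method of Shen, Zhang and Liu [15] and the augmented Lagrangian line search of Gill, Kungurtsev and Robinson [8]. Wu, Wang and Hu [19] recently showed that the primal iterates of stabilized SQP need not converge q-superlinearly, and repaired this locally by correcting the multipliers.

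We show that none of the three remedies is necessary. Our algorithm has one filter of pairs $(h,f)$, never removes an entry, never backtracks to an earlier iterate, and never increases $f$ and $h$ together. It attains the rates of [14] under the regularity assumptions of [1]. With stabilized steps it does so under those of [4], unless the objective gradient vanishes while the multiplier does not. The assumptions are made at an accumulation point of the subsequence produced by our global theorem. To our knowledge, superlinear convergence of a monotone $(h,f)$-filter method without SOC steps was not known even under LICQ and strict complementarity.

We start from an observation that underlies the analyses in [2, 14, 17]. If $r$ is the KKT residual and $f^*$ the optimal value, the SQP step can worsen both measures only when $h$ and $f-f^*$ are $\mathcal O(r^2)$. Earlier methods deal with this situation once it has arisen. We prevent it by keeping $|f-f^*|$ much larger than $r^2$. Small perturbations of SQP steps are familiar from the feasible method of Panier and Tits [12], where they serve to maintain feasibility.

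Section 2 states the algorithm, and Sects. 3 and 4 treat global and local convergence. Section 5 shows that the orders of our perturbations cannot be improved.

**Notation** Norms are Euclidean unless marked, and $\nabla c$ is the matrix with columns $\nabla c_i$. We abbreviate $f_k=f(x_k)$, $h_k=h(x_k)$ and $g_k=\nabla f(x_k)$. A vector $\lambda\in\mathbb R^m$ is *admissible* if $\lambda_i\ge0$ for $i\in\mathcal I$.

## 2 Definitions and algorithm statement

For admissible $\lambda$, let $\psi(x,\lambda)$ have components $c_i(x)$ for $i\in\mathcal E$ and $\min\{\lambda_i,-c_i(x)\}$ for $i\in\mathcal I$. The KKT residual is

$$
r(x,\lambda)=\|\nabla_xL(x,\lambda)\|+\|\psi(x,\lambda)\|_1 .
$$

It is locally Lipschitz, vanishes exactly at KKT pairs, and satisfies

$$
h(x)\le r(x,\lambda),\qquad r(x,0)=\|\nabla f(x)\|+h(x). \tag{2.1}
$$

We put $r_k=r(x_k,\lambda_k)$ and $\rho_k=\min\{1,r_k\}$. The algorithm uses constants $\beta,\gamma,\sigma,\zeta\in(0,1)$ and exponents

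$$
1\le s<a<\tau<2. \tag{2.2}
$$

**The SQP step.** Fix $\kappa\in\{0,1\}$. Let $B_k=\nabla^2_{xx}L(x_k,\lambda_k)$, and let $R_k\le r_k$ be the Euclidean norm of $(\nabla_xL,\psi)$ at $(x_k,\lambda_k)$. Consider the following system in $(d,\hat\lambda)$:

$$
\begin{aligned}
&g_k+B_kd+\nabla c(x_k)\hat\lambda=0,\\
&\pi:=c(x_k)+\nabla c(x_k)^Td-\kappa R_k(\hat\lambda-\lambda_k),\\
&\pi_i=0\ \ (i\in\mathcal E),\qquad \min\{\hat\lambda_i,-\pi_i\}=0\ \ (i\in\mathcal I).
\end{aligned} \tag{2.3}
$$

These are the KKT conditions of the usual quadratic program (QP) if $\kappa=0$, and of the stabilized QP if $\kappa=1$. When solutions exist, $(d_k,\hat\lambda_k)$ denotes one that minimizes $\|(d,\hat\lambda-\lambda_k)\|$. Such a localization is customary in the local theory of SQP. We use it only to obtain the bound in Proposition 4.1(b).

**Trial points.** Choose one of two rules for a small displacement:

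$$
v_k=\rho_k^{s}d_k\quad\text{(rule S)},\qquad\qquad v_k=\rho_k^{2s}g_k\quad\text{(rule G)}.
$$

With $m_k=\hat\lambda_k^Tc(x_k+d_k)$, the first trial point is

$$
\hat x_k=\begin{cases}x_k+d_k&\text{if }|m_k|\ge\frac12|g_k^Tv_k|,\\ x_k+d_k-v_k&\text{otherwise.}\end{cases} \tag{2.4}
$$

We shall see that $m_k$ is an accurate estimate of $f^*-f(x_k+d_k)$. Thus the full step is changed only if its objective value appears too close to $f^*$. Under rule S only the step length changes.

If $\hat x_k$ is rejected, we try

$$
\tilde x_k=x_k+d_k-\rho_k^{a}g_k. \tag{2.5}
$$

This point requires no further subproblem. It will be used at most once in the final phase.

**Acceptance.** We use the envelope of Chin and Fletcher [3], as in [14].

**Definition 2.1** A point $x$ is *acceptable* to a pair $(h_j,f_j)$ if

$$
h(x)\le\beta h_j\quad\text{or}\quad f(x)\le f_j-\gamma h(x).
$$

It is acceptable to a set of pairs if it is acceptable to each of them.

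The filter $\mathcal F_k$ is a finite set of pairs with positive first components. Let $H_k$ be the smallest first component. Every point with $h(x)\le\beta H_k$ is acceptable to $\mathcal F_k$.

**Definition 2.2** Iteration $k$ is *$f$-type* if $h_k<\zeta\rho_k^\tau$, and *$h$-type* otherwise. In an $h$-type iteration, a trial point $x$ is *accepted* if it is acceptable to $\mathcal F_k\cup\{(h_k,f_k)\}$. In an $f$-type iteration, it is accepted if it is acceptable to $\mathcal F_k$ and

$$
f(x)\le f_k-\sigma\rho_k^\tau\|g_k\|^2. \tag{2.6}
$$

The switching exponent $\tau$ is below two, whereas the corresponding exponent in [14] is above two. As a result, a point near a solution enters the filter only if its infeasibility far exceeds that of the next SQP point. This is why the filter need not be emptied.

**Safeguards.** If no trial point is accepted in an $h$-type iteration, we call a restoration phase. As in [6, 14], this is any procedure that reduces $h$ in search of an acceptable point, and it may fail.

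In an $f$-type iteration we instead take a step of the kind introduced by Pironneau and Polak [13]. Let $U_k=\max\{h_k,\beta H_k\}$, and let $\ell_k(p)$ be defined like $h$, with $c$ replaced by $c(x_k)+\nabla c(x_k)^Tp$. Let $p_k$ be the solution, and $-\chi_k$ the value, of the convex problem

$$
\underset{p}{\text{minimize}}\ \ \max\{g_k^Tp,\ \ell_k(p)-U_k\}+\tfrac12\|p\|^2. \tag{2.7}
$$

The first term is the maximum of $\nu g_k^Tp+\mu^T(c(x_k)+\nabla c(x_k)^Tp)-(1-\nu)U_k$ over the compact convex set

$$
D=\{(\nu,\mu):0\le\nu\le1,\ \|\mu\|_\infty\le1-\nu,\ \mu\text{ admissible}\}.
$$

By the minimax theorem, there is a dual solution $(\nu_k,\mu_k)\in D$ with

$$
p_k=-\nu_kg_k-\nabla c(x_k)\mu_k,\qquad \chi_k=\tfrac12\|p_k\|^2+(1-\nu_k)U_k-\mu_k^Tc(x_k). \tag{2.8}
$$

The *safeguard step* sets $x_{k+1}=x_k+\alpha p_k$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

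$$
f(x_k+\alpha p_k)\le f_k-\sigma\alpha\chi_k,\qquad h(x_k+\alpha p_k)\le U_k. \tag{2.9}
$$

It sets $\lambda_{k+1}=\mu_k/\nu_k$ if $\nu_k>0$, and $\lambda_{k+1}=\lambda_k$ otherwise.

**Algorithm 2.1: Monotone filter SQP algorithm**

Choose $x_0$, an admissible $\lambda_0$, and $\bar h>0$ with $h_0\le\beta\bar h$. Set $\mathcal F_0=\{(\bar h,-\infty)\}$. For $k=0,1,\dots$:

1. If $r(x_k,0)<r(x_k,\lambda_k)$, replace $\lambda_k$ by $0$. Stop if $r_k=0$. Otherwise determine the type of the iteration.
2. If (2.3) is solvable, test $\hat x_k$ and, if it is rejected, $\tilde x_k$. If a point is accepted, call it $x_{k+1}$, set $\lambda_{k+1}=\hat\lambda_k$, and go to step 5.
3. Optionally test finitely many other points, such as trust-region SQP points. If one is accepted, call it $x_{k+1}$, choose an admissible $\lambda_{k+1}$, and go to step 5.
4. In an $f$-type iteration, take the safeguard step. In an $h$-type iteration, obtain from the restoration phase a point $x_{k+1}$ acceptable to $\mathcal F_k\cup\{(h_k,f_k)\}$, and choose an admissible $\lambda_{k+1}$.
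5. Set $\mathcal F_{k+1}=\mathcal F_k\cup\{(h_k,f_k)\}$ in an $h$-type iteration, and $\mathcal F_{k+1}=\mathcal F_k$ otherwise.

From now on, $\lambda_k$ and $r_k$ are the values after step 1. By construction, every iteration gives $h_{k+1}<h_k$ or $f_{k+1}\le f_k$. One more notion links the global and local analyses.

**Definition 2.3** Iteration $k$ is *leading* if it is $h$-type with $h_k\le H_k$, or $f$-type with $r_k\le H_k$.

By (2.1), an iteration of either type is leading if $r_k\le H_k$.

## 3 Global convergence analysis

We show that, unless the method stops or has difficulty in attaining feasibility, the residual tends to zero along a sequence of leading iterations.

**Global convergence assumptions**

- **A1** The iterates $x_k$ lie in a compact set.
- **A2** The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.

We use the following consequence of the definition of $D$:

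$$
\mu^Tc(x)\le(1-\nu)h(x)-\sum_{i\in\mathcal I}\mu_i\max\{0,-c_i(x)\}\qquad\text{for }(\nu,\mu)\in D. \tag{3.1}
$$

**Lemma 3.1** *Under A1–A2, the safeguard step is well defined, and there is a constant $\eta>0$ such that every safeguard step satisfies*

$$
f_k-f_{k+1}\ge\eta\chi_k\ge\tfrac{\eta}{2}\|p_k\|^2.
$$

*Moreover, $x_k$ is acceptable to $\mathcal F_k$ for every $k$.*

*Proof* Relations (2.8), (3.1) and $U_k\ge h_k$ give $\chi_k\ge\frac12\|p_k\|^2$. By (2.8) and A1, the $p_k$ are bounded. By (2.7), $g_k^Tp_k\le-\chi_k$ and $\ell_k(p_k)\le U_k-\chi_k$. Taylor's theorem and the convexity of $\ell_k$ therefore give a constant $C$ such that, for $0\le\alpha\le1$,

$$
f(x_k+\alpha p_k)\le f_k-\alpha\chi_k+C\alpha^2\chi_k,\qquad h(x_k+\alpha p_k)\le U_k-\alpha\chi_k+C\alpha^2\chi_k .
$$

Hence (2.9) holds for $\alpha\le\min\{1,(1-\sigma)/C\}$, which proves the first assertion.

The second follows by induction, and only the safeguard step needs checking. If $U_k=\beta H_k$, then $h_{k+1}\le\beta H_k$. Otherwise $h_{k+1}\le h_k$ and $f_{k+1}\le f_k$, so $x_{k+1}$ inherits acceptability from $x_k$. □

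The next lemma is the standard property of a filter; compare [6].

**Lemma 3.2** *Under A1–A2, if there are infinitely many $h$-type iterations, then $h_k\to0$ along them.*

*Proof* Otherwise $(h_k,f_k)$ converges along some $h$-type subsequence to a pair with positive first component. For large $j<k$ in this subsequence, $h_k>\beta h_j$ and $f_k>f_j-\gamma h_k$. Since $(h_j,f_j)\in\mathcal F_k$, this contradicts Lemma 3.1. □

A point is *stationary for $h$* if $p=0$ minimizes the linearized constraint violation there. We use the Mangasarian–Fromovitz constraint qualification (MFCQ) in its dual form: no nonzero admissible $\mu$ that vanishes on the inactive constraints satisfies $\nabla c(x)\mu=0$.

**Theorem 3.1** *Under A1–A2, at least one of the following holds.*

1. *The restoration phase fails, or $\{x_k\}$ has an infeasible accumulation point that is stationary for $h$.*
2. *The algorithm stops at a KKT pair.*
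3. *There is an infinite set $\mathcal K$ of leading iterations along which $r_k\to0$.*

*In case 3, let $x_k\to x^*$ along a subset of $\mathcal K$. Then $x^*$ is feasible. If the MFCQ holds at $x^*$, then $\lambda_k$ is bounded along this subset, and its accumulation points along it are Lagrange multipliers at $x^*$.*

*Proof* We may assume that the sequence of iterates is infinite.

Suppose first that there are infinitely many $h$-type iterations. Along them $\zeta\rho_k^\tau\le h_k\to0$, so $r_k\to0$. Also $H_k\to0$, so $H_k$ decreases infinitely often. Each iteration at which it decreases is $h$-type and leading. This gives case 3.

Now suppose that all late iterations are $f$-type. Then $H_k$ is eventually a constant $H>0$, and $f_k-f_{k+1}\to0$. If $\liminf r_k=0$, case 3 holds. Assume therefore that $\liminf r_k>0$. Step 1, (2.1) and the switching condition give

$$
\|g_k\|\ge r_k-h_k\ge(1-\zeta)r_k \tag{3.2}
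$$

for large $k$. Hence only finitely many steps satisfy (2.6), and all late steps are safeguard steps. By Lemma 3.1, $\chi_k\to0$ and $p_k\to0$.

Pass to a subsequence along which $(x_k,\nu_k,\mu_k,U_k)\to(\bar x,\nu,\mu,U)$. Then $U\ge\max\{h(\bar x),\beta H\}$, and (2.8) gives

$$
\nu\nabla f(\bar x)+\nabla c(\bar x)\mu=0,\qquad \mu^Tc(\bar x)=(1-\nu)U.
$$

By (3.1), we have $(1-\nu)(U-h(\bar x))=0$, and $\mu_i=0$ whenever $i\in\mathcal I$ and $c_i(\bar x)<0$.

If $\nu>0$, it follows that $r(\bar x,\mu/\nu)=h(\bar x)$. Along the subsequence, $x_{k+1}\to\bar x$ and $r_{k+1}\le r(x_{k+1},\mu_k/\nu_k)$. Thus $r_{k+1}-h_{k+1}\to0$, contrary to (3.2). Therefore $\nu=0$, and

$$
h(\bar x)=U>0,\qquad \nabla c(\bar x)\mu=0,\qquad \mu^Tc(\bar x)=h(\bar x).
$$

For every $p$, the linearized violation at $\bar x$ is at least $\mu^T(c(\bar x)+\nabla c(\bar x)^Tp)=h(\bar x)$. This gives case 1.

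For the last assertions, feasibility follows from $h_k\le r_k$. Since $r_k\to0$, the multipliers of the constraints inactive at $x^*$ tend to zero. If $\lambda_k$ were unbounded, a limit of $\lambda_k/\|\lambda_k\|$ would violate the MFCQ. Continuity of $r$ completes the proof. □

The proof requires neither a bound on $B_k$ nor global solutions of nonconvex QPs. It also does not depend on how the trial points are generated.

## 4 Local convergence analysis

Let $w^*=(x^*,\lambda^*)$ be a KKT pair, $\Lambda$ the set of multipliers at $x^*$, and $\mathcal I^*$ the set of active inequalities. Write $f^*=f(x^*)$, $g^*=\nabla f(x^*)$, $w_k=(x_k,\lambda_k)$, and

$$
e_k=\|x_k-x^*\|,\qquad \delta(x,\lambda)=\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda).
$$

**Local convergence assumptions**

- **A3** The Hessians of $f$ and the $c_i$ are Lipschitz near $x^*$, and the SOSC holds: $y^T\nabla^2_{xx}L(w^*)y>0$ for every $y\ne0$ with
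$$
(g^*)^Ty\le0,\qquad\nabla c_i(x^*)^Ty=0\ \ (i\in\mathcal E),\qquad\nabla c_i(x^*)^Ty\le0\ \ (i\in\mathcal I^*).
$$
- **A4** If $\kappa=0$, then $\Lambda=\{\lambda^*\}$. If $\kappa=1$, then $g^*\ne0$ or $\lambda^*=0$.
- **A5** The pair $w^*$ is the limit of $w_k$ along an infinite set of leading iterations.

If $g^*=0$, then $0\in\Lambda$. For both values of $\kappa$, assumption A4 thus leaves two cases: either $g^*\ne0$, or $g^*=0$ and $\lambda^*=0$.

We quote two known facts.

**Proposition 4.1** *Under A2–A4, there are a constant $C$ and a neighborhood of $w^*$ with the following properties.*

*(a) Every $(x,\lambda)$ in the neighborhood with admissible $\lambda$ satisfies $\delta(x,\lambda)\le Cr(x,\lambda)$.*

*(b) If $w_k$ lies in the neighborhood and $r_k>0$, then (2.3) has a solution with $\|(d,\hat\lambda-\lambda_k)\|\le Cr_k$.*

*Proof* Part (a) is the error bound under the SOSC; see [10, 11]. For $\kappa=1$, part (b) is due to [4], and is stated in this form in [19, Proposition 2.1]. For $\kappa=0$, the results of [1, Sect. 6] give a solution with $\|(d,\hat\lambda-\lambda_k)\|=\mathcal O(\|w_k-w^*\|)$, and (a) applies. □

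Conversely, $r=\mathcal O(\delta)$ near $w^*$ by Lipschitz continuity. In Lemmas 4.1–4.4 we assume A2–A4, that $r_k>0$, and that $w_k$ lies in a sufficiently small ball about $w^*$. In particular, $\rho_k=r_k$. The ball and all implied constants are independent of $k$ and of the filter.

**Lemma 4.1** *We have $e_k+\|d_k\|+\|\hat\lambda_k-\lambda_k\|=\mathcal O(r_k)$, and*

$$
\delta(x_k+d_k,\hat\lambda_k)=\mathcal O(r_k^2),\qquad\delta(\hat x_k,\hat\lambda_k)=\mathcal O(r_k^2),\qquad\delta(\tilde x_k,\hat\lambda_k)=\mathcal O(r_k^a). \tag{4.1}
$$

*Furthermore,*

$$
m_k=f^*-f(x_k+d_k)+\mathcal O(r_k^4). \tag{4.2}
$$

*Proof* The first bound follows from Proposition 4.1. Put $x^+=x_k+d_k$. Taylor expansion and (2.3) give

$$
\nabla_xL(x^+,\hat\lambda_k)=\big(\nabla^2_{xx}L(x_k,\hat\lambda_k)-B_k\big)d_k+\mathcal O(r_k^2)=\mathcal O(r_k^2)
$$

and $c(x^+)=\pi+\mathcal O(r_k^2)$. Hence $r(x^+,\hat\lambda_k)=\mathcal O(r_k^2)$, and Proposition 4.1(a) gives the first estimate in (4.1). The other two follow because $\|v_k\|=\mathcal O(r_k^2)$ under either rule and $a<2$.

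Let $\bar\lambda\in\Lambda$ be nearest to $\hat\lambda_k$. Since $L(x^*,\bar\lambda)=f^*$ and $\nabla_xL(x^*,\bar\lambda)=0$,

$$
f(x^+)+\bar\lambda^Tc(x^+)-f^*=\mathcal O(\|x^+-x^*\|^2)=\mathcal O(r_k^4).
$$

For $i\in\mathcal I\setminus\mathcal I^*$ we have $\pi_i<0$, so $\hat\lambda_{k,i}=\bar\lambda_i=0$. For the other indices, both $c_i(x^+)$ and $\hat\lambda_{k,i}-\bar\lambda_i$ are $\mathcal O(r_k^2)$. Thus $(\hat\lambda_k-\bar\lambda)^Tc(x^+)=\mathcal O(r_k^4)$, which proves (4.2). □

Call a pair $(x,\lambda)$ *separated* if

$$
|f(x)-f^*|\ge r(x,\lambda)^a. \tag{4.3}
$$

The next lemma is the central step. It says that $\hat x_k$ preserves separation and that $\tilde x_k$ creates it.

**Lemma 4.2** *Suppose that $g^*\ne0$.*

*(a) If $w_k$ is separated, then so is $(\hat x_k,\hat\lambda_k)$.*

*(b) The pair $(\tilde x_k,\hat\lambda_k)$ is separated, and*

$$
f(\tilde x_k)=f^*-r_k^a\|g^*\|^2+\mathcal O(r_k^2). \tag{4.4}
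$$

*Proof* (a) Put $x^+=x_k+d_k$ and $\theta=|g_k^Tv_k|$. We claim that

$$
\theta\ge\tfrac12r_k^{s+a},\qquad r_k\|v_k\|=o(\theta). \tag{4.5}
$$

For rule S, Lemma 4.1 gives

$$
g_k^Td_k=f(x^+)-f_k+\mathcal O(r_k^2)=f^*-f_k+\mathcal O(r_k^2).
$$

Separation and $a<2$ imply $|g_k^Td_k|\ge\frac12r_k^a$. Since $r_k\|v_k\|=\mathcal O(r_k^{s+2})$, (4.5) follows. For rule G, we have $\theta=r_k^{2s}\|g_k\|^2$ and $r_k\|v_k\|=\mathcal O(r_k^{2s+1})$. Here (4.5) follows from $g^*\ne0$ and $s<a$.

As $s+a<4$, relations (4.2) and (4.5) give

$$
f(x^+)-f^*=-m_k+o(\theta). \tag{4.6}
$$

On the segment from $x^+$ to $x^+-v_k$, the gradient of $f$ is $g_k+\mathcal O(r_k)$. Therefore

$$
f(x^+-v_k)-f^*=-m_k-g_k^Tv_k+o(\theta). \tag{4.7}
$$

Use (4.6) if $|m_k|\ge\theta/2$, and (4.7) otherwise. In both branches of (2.4) we obtain

$$
|f(\hat x_k)-f^*|\ge\theta/3\ge r_k^{s+a}/6.
$$

On the other hand, $r(\hat x_k,\hat\lambda_k)^a=\mathcal O(r_k^{2a})$ by (4.1). Since $s+a<2a$, the new pair is separated.

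(b) Taylor expansion gives

$$
f(\tilde x_k)=f(x^+)-r_k^a\nabla f(x^+)^Tg_k+\mathcal O(r_k^{2a}).
$$

Both gradients are $g^*+\mathcal O(r_k)$, and $f(x^+)=f^*+\mathcal O(r_k^2)$. Because $a>1$, this proves (4.4). Separation follows since $r(\tilde x_k,\hat\lambda_k)^a=\mathcal O(r_k^{a^2})=o(r_k^a)$. □

We turn to acceptance by the filter.

**Lemma 4.3** *If iteration $k$ is leading, then step 2 accepts $\hat x_k$ or $\tilde x_k$. It accepts $\hat x_k$ if, in addition, the iteration is $h$-type, or $g^*=0$, or $w_k$ is separated.*

*Proof* By (4.1), $h(\hat x_k)=\mathcal O(r_k^2)$ and $h(\tilde x_k)=\mathcal O(r_k^a)$. In an $h$-type iteration, $\tau<2$ gives

$$
h(\hat x_k)\le\beta\zeta r_k^\tau\le\beta h_k\le\beta H_k,
$$

so $\hat x_k$ is accepted.

Now let the iteration be $f$-type. Both trial points have $h\le\beta r_k\le\beta H_k$, so only (2.6) remains to be checked.

*Case $g^*\ne0$.* We have $L(x_k,\lambda^*)=f^*+\mathcal O(e_k^2)$ and $(\lambda^*)^Tc(x_k)\le\|\lambda^*\|_\infty h_k$. Since $h_k<\zeta r_k^\tau$, there is a constant $C$ with

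$$
f_k-f^*\ge-Cr_k^\tau. \tag{4.8}
$$

By (4.4), (4.8) and $a<\tau$,

$$
f_k-f(\tilde x_k)\ge\tfrac12r_k^a\|g^*\|^2\ge\sigma r_k^\tau\|g_k\|^2.
$$

Thus $\tilde x_k$ is accepted if it is tested. If $w_k$ is separated, then (4.8) excludes $f_k-f^*\le-r_k^a$, so $f_k-f^*\ge r_k^a$. In that event

$$
f_k-f(\hat x_k)\ge r_k^a-\mathcal O(r_k^2)\ge\sigma r_k^\tau\|g_k\|^2,
$$

and $\hat x_k$ is accepted.

*Case $g^*=0$ and $\lambda^*=0$.* Step 1 ensures that $r_k\le r(x_k,0)=\mathcal O(e_k)$. Hence $h_k=\mathcal O(e_k^\tau)$.

There is an $\eta>0$ such that $f(x)-f^*\ge\eta\|x-x^*\|^2$ whenever $\|x-x^*\|\le\eta$ and $h(x)\le\eta\|x-x^*\|$. Otherwise, a limit $y$ of normalized displacements $(x-x^*)/\|x-x^*\|$ would lie in the cone of A3 and satisfy $y^T\nabla^2f(x^*)y\le0$, contrary to the SOSC with $\lambda^*=0$. Since $\tau>1$, this bound applies to $x_k$. For some constant $\eta_1>0$, therefore,

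$$
f_k-f^*\ge\eta_1r_k^2. \tag{4.9}
$$

Because $g^*=0$, we have $f(\hat x_k)-f^*=\mathcal O(r_k^4)$ and $r_k^\tau\|g_k\|^2=\mathcal O(r_k^{2+\tau})$. So $\hat x_k$ satisfies (2.6). □

**Lemma 4.4** *If iteration $k$ is leading, then, for a constant $C$,*

$$
r_{k+1}\le\tfrac12r_k,\qquad r_{k+1}\le H_{k+1},\qquad\|w_{k+1}-w^*\|\le\|w_k-w^*\|+Cr_k .
$$

*If $g^*\ne0$, then $\lambda_{k+1}=\hat\lambda_k$.*

*Proof* Step 1 cannot increase the residual. Lemma 4.3 and (4.1) thus give $r_{k+1}=\mathcal O(r_k^a)$, which implies the first inequality.

In an $f$-type iteration, $r_{k+1}\le r_k\le H_k=H_{k+1}$. In an $h$-type iteration, $\hat x_k$ is accepted, so $r_{k+1}=\mathcal O(r_k^2)$, while $H_{k+1}=h_k\ge\zeta r_k^\tau$. This proves the second inequality.

The pair $(x_{k+1},\hat\lambda_k)$ is within $\mathcal O(r_k)$ of $w_k$. If $g^*\ne0$, then $r(x_{k+1},0)$ is bounded away from zero, and step 1 leaves the multiplier unchanged. If $g^*=0$, step 1 can only replace it by $\lambda^*=0$. The third inequality follows in both cases. □

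We can now prove the main result.

**Theorem 4.1** *Let A2–A5 hold, and let the exponents satisfy (2.2). Then the whole sequence $\{x_k\}$ converges to $x^*$, and the following statements hold.*

*(a) For all large $k$, $x_{k+1}=\hat x_k$. Thus*

$$
x_{k+1}=x_k+\alpha_kd_k,\quad\alpha_k\in\{1,\,1-r_k^s\}\qquad\text{under rule S,}
$$

$$
x_{k+1}=x_k+d_k+\mathcal O(r_k^{2s})\qquad\text{under rule G.}
$$

*(b) The primal-dual error tends to zero q-quadratically: $\delta(w_{k+1})=\mathcal O(\delta(w_k)^2)$.*

*(c) The primal error tends to zero q-superlinearly, with $e_{k+1}=\mathcal O(e_k^{2/\tau})$.*

*(d) For all large $j$ and all $k>j$, we have $h_k<h_j$ or $f_k<f_j$. If $g^*\ne0$, then $x_k$ is acceptable to $(h_j,f_j)$, whether or not this pair is in the filter.*

*Proof* Let $\epsilon$ be the radius of a ball about $w^*$ in which Lemmas 4.1–4.4 hold, and let $C$ be the constant of Lemma 4.4. By A5, the algorithm does not stop, and there is a leading iteration $k_0$ with

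$$
\|w_{k_0}-w^*\|+2Cr_{k_0}<\epsilon.
$$

By induction with Lemma 4.4, every iteration $k\ge k_0$ is leading, $w_k$ stays in the ball, and $r_k\le2^{k_0-k}r_{k_0}$. Proposition 4.1(a) gives $\delta(w_k)\to0$.

(a) If $g^*=0$, Lemma 4.3 shows that $\hat x_k$ is accepted for every $k\ge k_0$. Let $g^*\ne0$, and suppose that $\hat x_j$ is rejected for some $j\ge k_0$. Then $\tilde x_j$ is accepted, and $w_{j+1}$ is separated by Lemma 4.2(b). Lemmas 4.3 and 4.2(a) now show by induction that, for every $k>j$, the point $\hat x_k$ is accepted and $w_{k+1}$ is separated. So there is at most one rejection from iteration $k_0$ on.

(b) By (a) and (4.1), $r_{k+1}=\mathcal O(r_k^2)$. Near $w^*$, the functions $r$ and $\delta$ bound each other up to constant factors.

(c) Let $k$ be large. In an $h$-type iteration, $\zeta r_k^\tau\le h_k=\mathcal O(e_k)$. In an $f$-type iteration with $g^*\ne0$, condition (2.6) and $f_{k+1}=f^*+\mathcal O(r_k^2)$ give

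$$
f_k-f^*\ge\tfrac{\sigma}{2}\|g^*\|^2r_k^\tau. \tag{4.10}
$$

If $g^*=0$, step 1 gives $r_k=\mathcal O(e_k)$. In every case $r_k^\tau=\mathcal O(e_k)$, and hence $e_{k+1}=\mathcal O(r_k^2)=\mathcal O(e_k^{2/\tau})$.

(d) For large $j$ and $k>j$, we have $e_k=\mathcal O(r_{j+1})=\mathcal O(r_j^2)$. If iteration $j$ is $h$-type, then $h_j\ge\zeta r_j^\tau$, so $h_k\le\beta h_j$. If it is $f$-type and $g^*\ne0$, then $f_k+\gamma h_k-f^*=\mathcal O(r_j^2)$, and (4.10) gives $f_k+\gamma h_k<f_j$. If it is $f$-type and $g^*=0$, then $f_k-f^*=\mathcal O(r_j^4)$, and (4.9) gives $f_k<f_j$. □

When the multiplier is unique, and in particular under LICQ, no assumption on the dual iterates is needed. We then recover both rates of [14, Theorem 4.1].

**Corollary 4.1** *Let A1–A3 hold with $\Lambda=\{\lambda^*\}$, and let $\kappa\in\{0,1\}$. Suppose that $x^*$ is an accumulation point of the subsequence $\{x_k\}_{k\in\mathcal K}$ of Theorem 3.1. This holds, for instance, if $\{x_k\}$ is infinite and converges to $x^*$. Then $x_k\to x^*$ q-superlinearly and $(x_k,\lambda_k)\to(x^*,\lambda^*)$ q-quadratically.*

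*Proof* If $\{x_k\}$ is infinite and converges to the feasible point $x^*$, cases 1 and 2 of Theorem 3.1 are excluded, so $\mathcal K$ exists. Uniqueness of the multiplier implies A4. It also implies the MFCQ, since a vector $\mu$ violating the MFCQ would give a second multiplier $\lambda^*+\mu$. Theorem 3.1 now yields A5, and Theorem 4.1 applies. □

Test (2.4) may cost one extra evaluation of $c$. For $s<3/2$, the exponents can be chosen so that this cost disappears.

**Corollary 4.2** *If $s+a<3$, Theorems 3.1 and 4.1 remain true when $m_k$ is replaced by*

$$
m_k'=\hat\lambda_k^T\big(c(x_k)+\nabla c(x_k)^Td_k\big)+\tfrac12d_k^T\big(B_k-\nabla^2f(x_k)\big)d_k .
$$

*Under the assumptions of Theorem 4.1, each late iteration then solves one QP and evaluates the problem functions at one new point.*

*Proof* Lipschitz continuity of the Hessians and $\hat\lambda_k-\lambda_k=\mathcal O(r_k)$ give $m_k'=m_k+\mathcal O(r_k^3)$. The accuracy of $m_k$ was used only to derive (4.6), and $r_k^3=o(\theta)$ by (4.5). □

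## 5 A worst-case example

Lemmas 4.2–4.4 show the following when $g^*\ne0$. From every separated pair near $w^*$, monotonicity can be maintained forever by changing the step length by at most $r_k^s$, or the position by $\mathcal O(r_k^{2s})$, for any $s\in[1,2)$. We now prove that this fails at $s=2$, however the changes are chosen. The example in [7] concerns one step from a feasible point. Here the failure recurs along entire trajectories.

**Theorem 5.1** *For every $K\ge0$, there are a problem with three variables and one equality constraint, a solution $(x^*,\lambda^*)$ satisfying LICQ, A3 and $g^*\ne0$, and an open set $\Omega$ with the following properties.*

*(a) The set $\Omega$ contains points $x$ arbitrarily near $x^*$ for which $(x,\lambda^*)$ is separated.*

*(b) Start at $(x,\lambda^*)$ with $x\in\Omega$, let $(d_k,\hat\lambda_k)$ solve (2.3) with $\kappa=0$, and let*

$$
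x_{k+1}=x_k+(1-t_k)d_k+\xi_k,\quad\lambda_{k+1}=\hat\lambda_k,\qquad|t_k|\le Kr_k^2,\quad\|\xi_k\|\le Kr_k^4. \tag{5.1}
$$

*Then $x_k\to x^*$, and for infinitely many $k$ both $f_{k+1}>f_k$ and $h_{k+1}>h_k$.*

*Proof* **Construction.** Choose $A\ge10$ with $A^2\ge8100K$. Set $\varepsilon_0=1/(100A)$ and $\varepsilon_{k+1}=A\varepsilon_k^2$, so that $\varepsilon_{k+1}/\varepsilon_k=A\varepsilon_k\le1/100$. Choose integers $0=n_0<n_1<\cdots$ successively so that

$$
2\varepsilon_{n_i+1}^{-2}\,4^{-(n_{i+1}-n_i-1)}\le\tfrac1{15}. \tag{5.2}
$$

Define points $b_k\in\mathbb R^2$ by

$$
b_{n_i}=(\varepsilon_{n_i},0),\qquad b_k=(\varepsilon_{n_{i+1}},\varepsilon_k)\quad(n_i<k<n_{i+1}).
$$

Then $\varepsilon_k\le\|b_k\|\le1.01\varepsilon_k$. Let $\varphi$ be a smooth function on $\mathbb R^2$ that equals 1 for $\|y\|\le1/8$ and 0 for $\|y\|\ge1/4$. Put

$$
F(y)=\tfrac12\|y\|^2-\sum_{k\ge0}\varphi\Big(\frac{y-b_k}{\varepsilon_k}\Big)\,b_{k+1}^Ty .
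$$

The summands have disjoint supports that avoid the origin. The derivatives of order $j\le3$ of the $k$th summand are $\mathcal O(\varepsilon_k^{3-j})$. The partial sums therefore converge in $C^2$ and have uniformly bounded third derivatives. Hence $F$ has a Lipschitz Hessian, $\nabla F(0)=0$, and $\nabla^2F(0)=I$.

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, and let $u$ be the first coordinate of $y$. The problem is

$$
\text{minimize}\ \ f(x)=F(y)+c(x)\quad\text{subject to}\quad c(x)=z+u^2=0 .
$$

At $x^*=0$ we have $g^*=\nabla c(0)=(0,0,1)^T$, $\lambda^*=-1$ and $L(x,\lambda^*)=F(y)$. Thus LICQ and A3 hold. Let

$$
\Omega_k=\{x:\|y-b_k\|<\varepsilon_k/8,\ |c(x)|<\varepsilon_k\},\qquad\Omega=\bigcup_k\Omega_k .
$$

On $\Omega_k$ we have $\nabla F(y)=y-b_{k+1}$, $\nabla^2F(y)=I$ and $\|y-b_{k+1}\|\le2\varepsilon_k$. Consequently $r(x,\lambda^*)\le3\varepsilon_k$ there. At the point with $y=b_k$ and $c=\varepsilon_k/2$, we have $f\ge\varepsilon_k/2$. Since $a>1$, this proves (a).

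**Invariance.** Number the iterates so that the starting point is $x_j\in\Omega_j$, and write $c_k=c(x_k)$. Suppose that $x_k\in\Omega_k$ and $\lambda_k=-1$. The $z$-component of the first equation in (2.3) gives $\hat\lambda_k=-1$. The $y$-part of $d_k$ is then $b_{k+1}-y_k$. Denote its first coordinate by $q_k$.

From (5.1) and $r_k\le3\varepsilon_k$,

$$
|t_k|\le A^2\varepsilon_k^2/900,\qquad\|\xi_k\|\le\varepsilon_{k+1}^2/100. \tag{5.3}
$$

It follows that

$$
\|y_{k+1}-b_{k+1}\|\le2|t_k|\varepsilon_k+\|\xi_k\|\le(A\varepsilon_k)\,\varepsilon_{k+1}. \tag{5.4}
$$

The step $d_k$ satisfies the linearized constraint, and $c$ is Lipschitz with constant 2 where $|u|\le1/2$. Therefore

$$
\big|c_{k+1}-t_kc_k-(1-t_k)^2q_k^2\big|\le\varepsilon_{k+1}^2/50. \tag{5.5}
$$

In particular, $|c_{k+1}|\le|t_k|\varepsilon_k+5\varepsilon_k^2+\varepsilon_{k+1}^2/50<\varepsilon_{k+1}$. Together with (5.4), this shows that $x_{k+1}\in\Omega_{k+1}$. Hence $x_k\in\Omega_k$ for all $k\ge j$, and $x_k\to0$.

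**Loss of separation.** Fix $i$ with $n_i\ge j$. For $n_i<k\le n_{i+1}$, define

$$
P_k=|u_k-\varepsilon_{n_{i+1}}|/\varepsilon_k^2,\qquad Q_k=|c_k|/\varepsilon_k^2,\qquad S_k=Q_k+P_k^2 .
$$

If $n_i<k<n_{i+1}$, then $q_k=\varepsilon_{n_{i+1}}-u_k$. Relations (5.1), (5.3) and (5.5) then give

$$
P_{k+1}\le\frac{P_k}{900}+\frac1{100},\qquad Q_{k+1}\le\frac{Q_k}{900}+\frac{P_k^2}{50}+\frac1{50}.
$$

Thus $S_{k+1}\le S_k/4+1/40$. Since $x_{n_i+1}\in\Omega_{n_i+1}$, we have $S_{n_i+1}\le2\varepsilon_{n_i+1}^{-2}$. By (5.2),

$$
S_{n_{i+1}}\le\tfrac1{15}+\tfrac1{30}=\tfrac1{10}.
$$

**The next step.** Let $k=n_{i+1}$ and $i\to\infty$. By (5.4), $y_k=(\varepsilon_k,0)+o(\varepsilon_k)$. Therefore

$$
h_k\le\tfrac1{10}\varepsilon_k^2,\qquad f_k\le\big(\tfrac35+o(1)\big)\varepsilon_k^2 .
$$

Now $q_k=-(1+o(1))\varepsilon_k$, so (5.5) gives $c_{k+1}=(1+o(1))\varepsilon_k^2$. Also $F(y_{k+1})=\mathcal O(\varepsilon_k^4)$. Both $h_{k+1}$ and $f_{k+1}$ thus equal $(1+o(1))\varepsilon_k^2$, which proves (b). □

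The choice $K=0$ gives the full-step SQP method. So the nonmonotonicity in [14] cannot simply be switched off while all full steps are retained. Theorem 5.1 concerns bounds (5.1) with a constant fixed before the problem is chosen. It does not exclude constants that depend on the problem, or occasional larger perturbations.

## 6 Conclusion and discussion

Under A2–A5, a single monotone filter in $(h,f)$ is compatible with primal superlinear and primal-dual quadratic convergence, without SOC steps. For $s>1$, the late iterates differ from the SQP points by $o(r_k^2)$, which is below the order of a second-order correction. The admissible range $s<2$ is sharp in the sense of Theorem 5.1.

Some restrictions remain. Assumption A5 concerns an accumulation point of leading iterations, whereas [14] states its theorem for any KKT accumulation point with the required regularity. We use A5 because a filter that is never emptied could be blocked by entries generated near another solution. We also do not treat the case $g^*=0$, $\lambda^*\ne0$, which can occur only when the MFCQ fails. Finally, the analysis uses exact Hessians and exact arithmetic, and we have not tested the method numerically.
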